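# A Simple Proof of the Formula for the Value of Data in Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Colla Rizzi (2025) studies a Bayesian linear regression in which omitted covariates are treated as Gaussian noise. The main theorem gives a closed form for the value of a dataset whose observations and covariates grow in proportion, and its proof rests on the Marčenko–Pastur law. We give a short, self-contained proof. The value of data is proportional to the mean number of heads in a coin-tossing experiment, whose probabilities are proportional to the coefficients of a characteristic polynomial. The expected coefficients obey an exact one-line recursion, and the closed form is the position of the largest one. The only estimates needed are the inequalities of Markov, Chebyshev and Hoeffding and a union bound. We obtain almost sure convergence for standardized i.i.d. covariates from any fixed distribution with finite variance.

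## 1 Introduction

Many questions in digital regulation turn on how the worth of a dataset depends on its size. Colla Rizzi (2025, Theorem 3) answers with a formula. Suppose that an outcome with variance $\sigma^2$ depends on a large number $Z$ of covariates, and that a firm records a fraction $S$ of them for $nZ$ individuals. Then the data reduce its prediction loss by

$$V(n,S)=\frac{\sigma^2}{2}(n+1)\left(1-\sqrt{1-\frac{4nS}{(n+1)^2}}\right).\tag{1.1}$$

That paper's multivariate results on scale, scope and complementarity come from differentiating this expression.

The formula is elementary, but its derivation is not: it imports the limiting eigenvalue distribution of a large random matrix. This paper derives it from a textbook fact instead. When a noise variable of unit variance is regressed on $k$ independent regressors with $N$ observations, the expected residual sum of squares is $N-k$.

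We apply this fact to the coefficients $a_k$ of the polynomial $\det(I+tG)$, where $G$ is the rescaled Gram matrix of the covariates. There are three steps.

1. **The value of data is a mean.** After normalization, the $a_k$ are the distribution of the number of heads in independent coin tosses. The value of data is proportional to its mean, and an index far from that mean has an exponentially small share of the total.

2. **The formula is a mode.** The expectations of the $a_k$ can be computed exactly, and they peak within distance one of $ZV(n,S)/\sigma^2$.

3. **The mean is close to the mode.** The coefficient at the peak is rarely far below its expectation, so its share is not exponentially small.

Section 2 compares this argument with earlier ones. Section 3 states the model and the theorem, and Section 4 gives the argument. Section 5 contains two supplements that the theorem does not need, and Section 6 concludes. Proofs not given in the text are in the Appendix.

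## 2 Relevant Literature

Three lines of work bear on the result.

**The Value of Data.** The theorem is due to Colla Rizzi (2025). The model there specifies only the mean and variance of the covariates, while the proof takes them to be Gaussian. We cover the general case and use none of that paper's lemmas. Equivalent limits appear in the study of linear receivers (Tse and Hanly, 1999) and of ridge regression (Dicker, 2016). All these derivations rely on Marčenko and Pastur (1967) or its extensions.

**Proofs of the Marčenko–Pastur Law.** The standard proofs either count paths or analyze the resolvent; see Fleermann and Kirsch (2023). The shortest we know that covers finite variance is Yaskov (2016), which also allows dependent entries. Since (1.1) involves the resolvent at a single real point, the complex analysis in that proof can be dropped, as in the Gaussian argument of Singhvi et al. (2026, Lemma A.1). Five steps of Yaskov's proof then remain:

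- the Sherman–Morrison formula;
- a perturbation bound for the trace of the resolvent;
- a two-sided law of large numbers for quadratic forms;
- a martingale argument for concentration of the trace;
- passage to the limit in an approximate fixed-point equation.

Our proof is simpler in the following respects. It never perturbs an inverse, and it replaces the approximate equation with an exact recursion. It needs only the lower half of the quadratic-form estimate, for which heavy tails can simply be discarded. The estimate that identifies the limit also gives almost sure convergence, so there is no martingale step. The price is one determinant identity, a union bound, and Hoeffding's inequality for coins.

**Coefficients of Characteristic Polynomials.** The individual tools are known. Reading a real-rooted polynomial as a coin-tossing experiment is classical (Harper, 1967; Pitman, 1997). Dereziński and Mahoney (2021) explain that the resulting mean is the effective dimension of ridge regression. Lemma 2 below is the volume-sampling identity of Deshpande et al. (2006), and Tao and Vu (2006) bound random determinants through distances to subspaces. The expected characteristic polynomial is a Laguerre polynomial (Forrester and Gamburd, 2006). Grant (2002) and Zhang et al. (2005) use expected determinants and expansions in minors to bound the capacity of Gaussian channels.

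Closest to our approach are Arizmendi et al. (2024) and Jalowy et al. (2025), who develop general correspondences between coefficients and limiting root distributions. Both recover the Marčenko–Pastur law for the zeros of the deterministic Laguerre polynomials. For random covariance matrices, Jalowy et al. go in the inverse direction, from the spectrum to the coefficients. Our contribution is to control the random coefficients directly and to deduce the limit from one of them. We know of no earlier proof along these lines.

## 3 A Model of Prediction

### 3.1 Setup

**Prediction Problem.** A decision-maker $M$ forecasts an outcome $y_i$, under quadratic loss, for each member $i$ of a unit-mass population $\mathcal I$. An integral over $\mathcal I$ is an average over the distribution of an individual's covariates.

**Data-Generating Process.** Outcomes are

$$y_i=x_i'\beta_x+u_i'\beta_u,$$

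where $x_i\in\mathbb R^p$ is observed, $u_i\in\mathbb R^q$ is not, and $p+q=Z$. The $Z$ coefficients are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the covariates. All covariates are independent copies of $\xi/\sqrt Z$, where $\xi$ has a fixed distribution with mean 0 and variance 1.

**Learning.** The dataset $D$ consists of $(x_i)_{i\in\mathcal I}$ and a training sample $(y,X)$ of $N$ further individuals. The omitted term $u_i'\beta_u$ has variance $\sigma^2\lambda$, where $\lambda=q/Z$. As in Colla Rizzi (2025), $M$ updates by treating these terms as i.i.d. $\mathcal N(0,\sigma^2\lambda)$ noise, independent of $\beta_x$ and of the observed covariates.

**Definition 1.** *The value of information is the average reduction in $M$'s predictive variance,*

$$VoI(D)=\int_{\mathcal I}\left(\sigma^2-\mathbb V[y_i\mid D]\right)di.$$

The forecast of $M$ is linear in $y$, and the Gaussian noise model has the correct first and second moments. Hence $VoI(D)$ is also the true expected reduction in $M$'s loss given $X$, whatever the distribution of $\xi$.

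### 3.2 The Value of Data

**Theorem 1** (Colla Rizzi, 2025, Theorem 3)**.** *In the model of Section 3.1, let $Z\to\infty$ with $N/Z\to n\in(0,\infty)$ and $p/Z\to S\in[0,1)$. Then*

$$VoI(D)\to V(n,S)\quad\text{almost surely}.$$

*Moreover, for each $\eta>0$, the probability that $|VoI(D)-V(n,S)|>\eta$ decays exponentially in $Z$.*

Let $W=\sqrt Z\,X$ be the standardized design, with columns $w_1,\dots,w_p\in\mathbb R^N$. Let $\mu_1,\dots,\mu_p\ge0$ be the eigenvalues of

$$G=X'X/\lambda=W'W/q.$$

**Lemma 1.** *We have $VoI(D)=\sigma^2d/Z$, where*

$$d=\sum_{j=1}^p\frac{\mu_j}{1+\mu_j}.$$

The quantity $d$ is the effective number of coefficients that $M$ learns, and each is worth $\sigma^2/Z$. (Equation (4.1) of Colla Rizzi (2025) is misprinted. The normalization here is the one used in that paper's appendix.)

Since $0\le d\le p$, the theorem is immediate if $S=0$ or $\sigma=0$. From now on both are positive and $Z$ is large.

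## 4 Auxiliary Regressions

### 4.1 The Value of Data as a Mean

Define $a_0,\dots,a_p\ge0$ by

$$\det(I+tG)=\prod_{j=1}^p(1+t\mu_j)=\sum_{k=0}^pa_kt^k.$$

**Proposition 1.** *For every dataset and every $k\in\{0,\dots,p\}$,*

$$\frac{a_k}{a_0+\dots+a_p}\le e^{-2(d-k)^2/p}.$$

To locate $d$, it is therefore enough to find one coefficient whose share of the total is not exponentially small.

### 4.2 The Formula as a Mode

For $J\subseteq\{1,\dots,p\}$, let $G_J$ be the corresponding principal submatrix of $G$, with $\det G_\emptyset=1$. For $j\notin J$, let $r_{jJ}$ be the residual sum of squares from regressing $w_j$ on the columns in $J$.

**Lemma 2.** *We have $a_k=\sum_{|J|=k}\det G_J$ and, for $k<p$,*

$$q(k+1)\,a_{k+1}=\sum_{|J|=k}\det G_J\sum_{j\notin J}r_{jJ}.\tag{4.1}$$

The inner sum runs over $p-k$ regressions, each with $N-k$ degrees of freedom. This determines the expectations $\bar a_k=\mathbb E[a_k]$.

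**Proposition 2.** *For $0\le k<\min(N,p)$,*

$$\frac{\bar a_{k+1}}{\bar a_k}=\frac{(N-k)(p-k)}{q(k+1)}.\tag{4.2}$$

*The largest $\bar a_k$ occurs at an index $m$ with $|m-\kappa|<1$, where $\kappa$ is the smaller root of*

$$(N-\kappa)(p-\kappa)=q\kappa.\tag{4.3}$$

*Furthermore, $m/Z\to V(n,S)/\sigma^2<\min(n,S)$.*

Equation (4.3) is where the square root in (1.1) comes from. It says that unused observations times unlearned coefficients equal omitted covariates times learned coefficients.

### 4.3 From the Mode to the Mean

The index $m$ is not random. The next result says that the coefficient at this index is rarely far below its expectation.

**Proposition 3.** *For every $\delta>0$ and all sufficiently large $Z$,*

$$\mathbb P\left(a_m<e^{-\delta^2p}\,\bar a_m\right)\le2^{-Z}.$$

The reason is that a covariate is seldom explained unusually well by a given set of others. The chance that a fixed fraction of covariates are so explained is small enough to sum over all sets of regressors.

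*Proof of Theorem 1.* Fix $\delta>0$. The sum $a_0+\dots+a_p$ has expectation at most $(p+1)\bar a_m$. By Markov's inequality, it exceeds $e^{\delta^2p}\bar a_m$ with probability at most $(p+1)e^{-\delta^2p}$. Outside this event and the event in Proposition 3, Proposition 1 gives

$$e^{-2(d-m)^2/p}\ \ge\ \frac{a_m}{a_0+\dots+a_p}\ \ge\ e^{-2\delta^2p}.$$

Therefore, for large $Z$,

$$\mathbb P\left(|d-m|>\delta p\right)\le(p+1)e^{-\delta^2p}+2^{-Z}.$$

Since $VoI(D)=\sigma^2d/Z$ and $\sigma^2m/Z\to V(n,S)$, this proves the exponential decay. The Borel–Cantelli lemma gives almost sure convergence. □

## 5 Gaussian Covariates

### 5.1 A Shortcut

When $\xi$ is Gaussian, as in the proof of Colla Rizzi (2025), one computation can replace Proposition 3. For $|J|=m$, adding columns one at a time as in the proof of Lemma 2 shows that $q^m\det G_J$ is a product of independent variables $\chi^2_N,\dots,\chi^2_{N-m+1}$. Now $\mathbb E[1/\chi^2_r]=1/(r-2)$ for $r>2$. Applying the convexity of $1/x$ to the average of these minors gives

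$$\mathbb E\left[\frac{\bar a_m}{a_m}\right]\le\prod_{i=0}^{m-1}\frac{N-i}{N-i-2}=\frac{N(N-1)}{(N-m)(N-m-1)}=O(1).$$

By Markov's inequality, the probability in Proposition 3 is $O(e^{-\delta^2p})$, which suffices for Theorem 1.

### 5.2 Exact Updating

The omitted terms share the vector $\beta_u$, so they are not exactly independent Gaussian noise. Let $VoI^*(D)$ be the value in Definition 1 when $M$ uses the exact posterior instead.

**Corollary 1.** *If $\xi$ is Gaussian, then $VoI^*(D)\to V(n,S)$ almost surely in the regime of Theorem 1.*

With Gaussian covariates, then, the formula holds under either way of updating. Unlike Theorem 1, the corollary does not extend to every distribution of $\xi$. Appendix A.2 gives a counterexample.

## 6 Conclusion

The limiting value of data can be found by counting degrees of freedom in regressions of covariates on one another. The count identifies the largest expected coefficient of $\det(I+tG)$, and elementary inequalities place the number of learned coefficients near its index. For i.i.d. covariates with a fixed finite-variance distribution, formula (1.1) and the comparative statics drawn from it thus require no results from random matrix theory.

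## Appendix

### A.1 Proofs for Theorem 1

*Proof of Lemma 1.* The posterior density of $\beta_x$ at $b$ is proportional to

$$\exp\left(-\frac{\|b\|^2+\|y-Xb\|^2/\lambda}{2\sigma^2}\right),$$

so its covariance is $\sigma^2(I+G)^{-1}$. Hence $\mathbb V[y_i\mid D]=\sigma^2x_i'(I+G)^{-1}x_i+\sigma^2\lambda$. Using $\int_{\mathcal I}x_ix_i'\,di=I/Z$ and $1-\lambda=p/Z$, we obtain

$$VoI(D)=\frac{\sigma^2}{Z}\left(p-\operatorname{tr}(I+G)^{-1}\right)=\frac{\sigma^2d}{Z}.\qquad\square$$

*Proof of Proposition 1.* Hold the data fixed and toss $p$ independent coins, the $j$th showing heads with probability $\mu_j/(1+\mu_j)$. The number of heads $H$ has mean $d$ and generating function $\prod_j(1+t\mu_j)/(1+\mu_j)$. Thus $\mathbb P(H=k)=a_k/(a_0+\dots+a_p)$.

Hoeffding's inequality (1963, Theorem 1) states that, for a sum $H$ of $p$ independent $[0,1]$-valued variables and $s\ge0$, both $\mathbb P(H-\mathbb EH\ge s)$ and $\mathbb P(H-\mathbb EH\le-s)$ are at most $e^{-2s^2/p}$. Take $s=|d-k|$. □

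*Proof of Lemma 2.* The first identity is the expansion of $\det(I+tG)$ by multilinearity in its columns. For the second, replace $w_j$ by its residual on the columns in $J$. This leaves the Gram determinant of $J\cup\{j\}$ unchanged and makes the Gram matrix block diagonal. Therefore

$$q\det G_{J\cup\{j\}}=r_{jJ}\det G_J.$$

Sum over all $J$ of size $k$ and all $j\notin J$. Each set of size $k+1$ appears $k+1$ times. □

Call $J$ *regular* if $\det G_J>0$. Only regular sets contribute to $a_k$ and to (4.1). For a regular $J$ of size $k$,

$$r_{jJ}=w_j'P_Jw_j,$$

where $P_J$ is an orthogonal projection of rank $N-k$ that depends only on the columns in $J$.

*Proof of Proposition 2.* Conditionally on the columns in a regular $J$, each $r_{jJ}$ has mean $\operatorname{tr}P_J=N-k$. Taking expectations in (4.1) gives (4.2). Also $\bar a_0=1$, and $\bar a_k=0$ for $k>\min(N,p)$.

Let $f(x)=(N-x)(p-x)$. On $[0,\min(N,p)]$ it decreases from $Np$ to 0, so $\kappa$ lies strictly inside this interval. If $k+1\le\kappa$, then $f(k)\ge q\kappa\ge q(k+1)$. If $\kappa\le k<\min(N,p)$, then $f(k)\le q\kappa\le q(k+1)$. By (4.2), $\bar a_k$ rises up to $\lfloor\kappa\rfloor$ and falls from $\lceil\kappa\rceil$ on, so one of these two indices is a maximizer.

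Finally, $\kappa/Z$ converges to the smaller root $v$ of $(n-v)(S-v)=(1-S)v$, which for the same reason lies strictly between 0 and $\min(n,S)$. This equation is $v^2-(n+1)v+nS=0$, so $v=V(n,S)/\sigma^2$. □

*Proof of Proposition 3.* Define $\varepsilon\in(0,1)$ by $(1-\varepsilon)^2=e^{-\delta^2}$. By Proposition 2, there is $\gamma>0$ such that $N-m\ge\gamma Z$ and $p-m\ge\gamma Z$ for large $Z$.

*One regression.* Choose $K$ with $\mathbb E\min(\xi^2,K)\ge1-\varepsilon/2$. Let $w=(\xi_1,\dots,\xi_N)'$ consist of independent copies of $\xi$, and let $P$ be a fixed orthogonal projection of rank $r\ge\gamma Z$. Since $P_{ii}\ge0$,

$$w'Pw\ \ge\ \sum_iP_{ii}\min(\xi_i^2,K)+\sum_{i\ne l}P_{il}\,\xi_i\xi_l.$$

The right side has mean at least $(1-\varepsilon/2)r$. Because $\sum_{i,l}P_{il}^2=r$, its two sums have variances at most $K^2r$ and $2r$. Chebyshev's inequality gives

$$\mathbb P\left(w'Pw<(1-\varepsilon)r\right)\le\frac{2(K^2+2)r}{(\varepsilon r/2)^2}\le\frac CZ,$$

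where $C$ depends on neither $P$ nor $Z$.

*All regressions.* For a regular $J$ of size $k<m$, call $j\notin J$ *short* if $r_{jJ}<(1-\varepsilon)(N-k)$. Conditionally on the columns in $J$, the other columns are short independently, each with probability at most $C/Z$.

Consider the event that some such $J$ has a set $B$ of at least $\varepsilon(p-k)\ge\varepsilon\gamma Z$ short columns. There are at most $4^p$ pairs $(J,B)$, so for large $Z$ this event has probability at most

$$4^p\,(C/Z)^{\varepsilon\gamma Z}\le2^{-Z}.$$

Outside this event, every regular $J$ of size $k<m$ satisfies

$$\sum_{j\notin J}r_{jJ}\ge(1-\varepsilon)^2(N-k)(p-k).$$

Then (4.1) and (4.2) give $a_{k+1}/\bar a_{k+1}\ge e^{-\delta^2}a_k/\bar a_k$ for all $k<m$. Since $a_0=\bar a_0=1$ and $m\le p$, we conclude that $a_m\ge e^{-\delta^2p}\,\bar a_m$. □

This completes the proof of Theorem 1.

### A.2 Exact Updating

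*Proof of Corollary 1.* Put $\hat\lambda=\|\beta_u\|^2/(\sigma^2Z)$ and $\Delta=|\hat\lambda/\lambda-1|$. For $\ell>0$, write

$$b(\ell)=(\ell I+X'X)^{-1}X'y,\qquad d(\ell)=\operatorname{tr}\left[(\ell I+X'X)^{-1}X'X\right],$$

so that $d=d(\lambda)$. Given $\beta_u$, the omitted terms are exactly i.i.d. $\mathcal N(0,\sigma^2\hat\lambda)$. The computation in Lemma 1 then applies with $\hat\lambda$ in place of $\lambda$, and $\mathbb E[\beta_x\mid D,\beta_u]=b(\hat\lambda)$. By the law of total variance,

$$VoI^*(D)-VoI(D)=\sigma^2\,\mathbb E\left[\lambda-\hat\lambda+\frac{d(\hat\lambda)-d(\lambda)}{Z}\,\middle|\,D\right]-\frac1Z\operatorname{tr}\mathbb V\big[b(\hat\lambda)\mid D\big].$$

For every $s\ge0$, we have $|(\hat\lambda+s)/(\lambda+s)-1|\le\Delta$. Diagonalizing $X'X$ therefore gives

$$|d(\hat\lambda)-d(\lambda)|\le\Delta p,\qquad\|b(\hat\lambda)-b(\lambda)\|\le\Delta\|b(\hat\lambda)\|.$$

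As $b(\lambda)$ is a function of $D$, the trace above is at most $\mathbb E[\Delta^2\|b(\hat\lambda)\|^2\mid D]$. By Jensen's inequality given $(D,\beta_u)$, this is at most $\mathbb E[\Delta^2\|\beta_x\|^2\mid D]$. Using $\lambda+p/Z=1$, we get

$$|VoI^*(D)-VoI(D)|\le\mathbb E\left[\sigma^2\Delta+\Delta^2\|\beta_x\|^2/Z\,\middle|\,D\right].$$

Now $\Delta$ is independent of $\beta_x$ and distributed as $|\chi^2_q/q-1|$, so $\mathbb E\Delta^4=O(Z^{-2})$ and $\mathbb E\Delta^8=O(Z^{-4})$. Also $\mathbb E(\|\beta_x\|^2/Z)^4=O(1)$. The right side thus has fourth moment $O(Z^{-2})$, which is summable, so it tends to zero almost surely. Theorem 1 completes the proof. □

*A counterexample for other distributions.* Let $\xi=\pm1$ with equal probabilities, $N=2Z$ and $S\in(0,1)$. Let $L$ be the span of all $Z$ covariate columns in the training sample, observed or not. There are finitely many candidates for $L$, and given the covariates, $y$ has a density on $L$. So $L$ is almost surely the smallest candidate containing $y$, and the data reveal it.

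A subspace of dimension below $Z$ contains at most $2^Z$ sign vectors. The columns are therefore linearly independent with probability at least $1-Z2^{-Z}$. Odlyzko (1988) proves that, for $Z\le N-10N/\log N$, the span of $Z$ independent uniform sign vectors in $\mathbb R^N$ contains no sign vectors other than these and their negatives, with probability tending to one.

When both properties hold, $L$ determines the columns up to sign and order, and $(y,X)$ then determines $\beta_x$. Only the omitted term remains uncertain, so $VoI^*(D)=\sigma^2(1-\mathbb E[\hat\lambda\mid D])$. Hence $VoI^*(D)\to\sigma^2S$ in probability, and $\sigma^2S>V(n,S)$.
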